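# Exact Robust Regression Is Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust $\ell_2$-regression, or least trimmed squares, fits $d$ coefficients to $n$ observations while ignoring the $m$ largest residuals. Known exact algorithms take time $n^{\Omega(\min(m,d))}$. Robust coresets remove this dependence on $n$, but only for a $(1+\varepsilon)$-approximation. This paper shows that no approximation is needed: a deterministic algorithm finds the exact optimum of every integer instance in time $O(m)^{3d+O(1)}\cdot n$, up to factors polynomial in $\log n$ and the bit length of the entries. Under the Exponential Time Hypothesis (ETH), the exponent of $m$ is optimal up to a constant factor. The main tool is a packing lemma: once $O(md)$ sensitive rows have been decided, the near-optimal fits form at most $O(m)^d\cdot n$ clusters at every scale. We also show that robust PCA has no such algorithm under ETH, even for rank one. Finally, for large $d$, we reduce the cost of a $(1+\varepsilon)$-approximation from $d^{O(m)}e^{O(m/\varepsilon)}$ to $O(d/m+1/\varepsilon)^m$ least-squares solves.

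## 1. Introduction

Least trimmed squares (Rousseeuw, 1984) is a standard way to protect linear regression from corrupted observations. It discards the $m$ rows whose removal lowers the least-squares loss the most. The difficulty is to find those rows.

Two exact methods are classical. One tries all $\binom nm$ subsets. The other enumerates the subsets that can carry the $m$ largest residuals of some fit, in time $O(n^{d+1})$ (Mount et al., 2014). Neither scales to a large dataset, even when features and outliers are both few. The known lower bounds do not explain this, because they use instances in which $m$ is large.

Two relaxations do scale. If the sum of squares is replaced by the largest retained residual, the optimum is determined by $d+1$ rows, and time $m^{O(d)}n$ suffices in fixed dimension (Matoušek, 1995). This approach does not apply to least squares, where every retained row moves the fit. Alternatively, one can accept an approximation. In et al. (2025) use sensitivities to build a robust coreset and obtain a $(1+\varepsilon)$-approximation in time $d^{O(m)}e^{O(m/\varepsilon)}+O(nd)$. Their error is relative to the total loss of $n-m$ rows. Choosing between two borderline outliers can therefore require $\varepsilon\le 1/n$, and then the coreset is as large as the input. This leaves the basic question open.

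**Question 1.1.** *Can robust regression with $m$ outliers in dimension $d$ be solved exactly in time $f(m,d)$ times a fixed polynomial in the input size?*

We show that it can, with near-linear dependence on $n$. The number of subsets that carry the $m$ largest residuals of some fit can be $n^{\Omega(\min(m,d))}$, so the algorithm cannot list them. It relies on the fact that very few fits are competitive, however finely the loss is measured.

### 1.1. Problem Definition

The input is a matrix $A\in\mathbb Z^{n\times d}$ with rows $a_i$, a vector $b\in\mathbb Z^n$, and an integer $1\le m\le n$. All entries have absolute value at most $U\ge2$, and we put $L=\log(ndU)$. Let $r_i(x)=\langle a_i,x\rangle-b_i$ and

$$F^{(m)}(x)=\min_{J\subseteq[n],\ |J|=m}\ \sum_{i\notin J}r_i(x)^2,\qquad \mathrm{OPT}=\min_{x\in\mathbb R^d}F^{(m)}(x).$$

An *optimal solution* is a pair $(x,J)$ attaining $\mathrm{OPT}$. We assume nothing about rank, conditioning, noise or general position.

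### 1.2. Related Works

Exact algorithms for least trimmed squares include those of Hössjer (1995), Agulló (2001) and Mount et al. (2014). The last paper also derives conditional lower bounds from affine degeneracy testing. Meng et al. (2026) give a branch-and-bound method with $O(n^{d+1})$ nodes for a penalized formulation. For robust PCA, Simonov et al. (2019) give an $n^{O(d^2)}$ algorithm and rule out time $f(d)n^{o(d)}$ when $m$ is unrestricted. To our knowledge, neither problem was known to be fixed-parameter tractable, or to be hard, for the combined parameter $m+d$.

Several of our ingredients have earlier sources. Setting aside the rows that can become sensitive after $m$ deletions is the first stage of In et al. (2025). We implement it by peeling, as in Koutis (2014), using volumetric spanners (Hazan & Karnin, 2016; Bhaskara et al., 2023). Exchanging one outlier with one inlier underlies the heuristic of Hawkins (1994). Bounding a hierarchical search by the covering numbers of near-optimal sets is standard (Munos, 2011). Eppstein & Erickson (1994) use packing arguments to find small clusters in point sets. The new ingredient is Lemma 4.6.

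## 2. Preliminaries

**Notation** We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. The expression $O(m)^d$ means at most $(Cm)^d$ for an absolute constant $C$.

**Packing** The *$s$-grid* partitions $\mathbb R^d$ into cubes of side $s/\lceil\sqrt d\rceil$, each of diameter at most $s$. Volume comparison gives two facts for $K\ge1$. A ball of radius $K$ can be partitioned into $O(K)^d$ sets of diameter at most $1$. A set of diameter $Ks$ meets $O(K)^d$ cubes of the $s$-grid.

**Sensitivities** Let $H=\sum_j a_ja_j^\top$. The sensitivity, or leverage score, of row $i$ is the least $\lambda$ with $a_ia_i^\top\preceq\lambda H$. The sensitivities sum to $\operatorname{rank}(H)$.

**Separation of Values** The least-squares loss of any subset of rows is a ratio of two integer Gram determinants. By Hadamard's inequality the denominator is at most $(nU^2)^d$. Two such losses are therefore equal or differ by at least

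$$\eta:=(nU^2)^{-2d}.$$

## 3. Our Results and Technical Overview

**Theorem 3.1** (Informal statement of Theorem 4.1)**.** *Robust regression can be solved exactly and deterministically in time $O(m)^{3d+O(1)}\cdot nL^{O(1)}$.*

Under ETH, the factor in front cannot be replaced by $f(d)\,m^{o(d)}$ (Theorem C.1). We do not know whether the constant $3$ in the exponent can be lowered to $1$, and we have not optimized the other constants.

Section 5 gives two improved approximation schemes. It also shows that exact robust PCA has no algorithm with running time $f(m,d)(nL)^{o(d)}$ under ETH. Regression and PCA have the same running time in In et al. (2025), but their exact versions behave differently.

### 3.1. Technical Overview

The algorithm has two stages. The first finds $O(md)$ rows such that all other rows have sensitivity $O(1/m)$, whichever $m$ of the chosen rows are deleted. There are only $O(m)^{d+2}$ relevant ways to choose outliers among the chosen rows, and we try them all. After a change of variables, the remaining loss has a well-conditioned Hessian for every choice of the other outliers.

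The second stage subdivides the space of fits into cubes. At scale $s$ it keeps the cubes whose centers have loss within $O(s^2)$ of the optimum. We must bound their number independently of $s$.

To see the idea, take two optimal fits $y,y'$ at which the same row $c$ has the $m$-th largest residual. Suppose that row $i$ is an outlier at $y$ and an inlier at $y'$. Let $e_i$ be the distance between the loss gradients of rows $i$ and $c$ at $y'$.

Exchanging $i$ with $c$ and refitting would gain about $e_i^2$. Since $y'$ is optimal, the loss of $i$ must be about $e_i^2$ below that of $c$. So $y'$ lies at distance $\Omega(e_i)$ from the hyperplane on which the two rows tie, and $y$ lies on the other side. If $\hat v_i$ is the unit normal of this hyperplane, then $\langle\hat v_i,y-y'\rangle=\Omega(e_i)$. The normal equations also give $\|y-y'\|=O(\sum_i e_i)$, where the sum is over the rows that change status.

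Define the *signature* $\sigma(y)$ as the sum of the unit normals of the outliers at $y$. Adding the inequalities gives

$$\langle\sigma(y)-\sigma(y'),\,y-y'\rangle=\Omega(\|y-y'\|).$$

Distinct optimal fits thus have signatures a constant distance apart, no matter how close the fits are. Signatures have norm at most $m$, so each row $c$ accounts for only $O(m)^d$ fits.

We prove this for near-optimal fits and for rows $c$ that nearly tie with the threshold. Each row is then examined in only $O(m)^{2d}$ cubes per scale on average, up to a factor $m$, which gives the near-linear running time.

## 4. Exact Algorithm

**Theorem 4.1.** *For every input of Section 1.1, Algorithm 3 returns an optimal solution. It is deterministic and runs in time $O(m)^{3d+O(1)}\cdot nL^{O(1)}$.*

Put $\gamma=1/(4096m)$. The second stage works on instances of the following kind.

**Definition 4.2.** *A* flat instance *consists of rows $(a_i,b_i)$, a subset $R$ of removable rows, and a budget $1\le t\le\min(m,|R|)$, such that*

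$$\tfrac12 I\preceq\sum_i a_ia_i^\top\preceq I\qquad\text{and}\qquad\|a_i\|^2\le\gamma\ \text{ for all } i\in R.$$

For a flat instance and $J\subseteq R$ with $|J|=t$, let

$$Q_J(y)=\sum_{i\notin J}r_i(y)^2,\qquad \Phi(y)=\min_JQ_J(y),\qquad \Phi^*=\min_y\Phi(y).$$

Let $J(y)$ consist of the $t$ rows of $R$ with the largest $r_i(y)^2$, with ties broken by index. Let $\theta(y)$ be the smallest of these $t$ values. Then $\Phi(y)=Q_{J(y)}(y)$.

---

**Algorithm 1** $\mathrm{Peel}(A,m)$

**Input:** A matrix $A$ and a parameter $m$
**Output:** A set $S$ of $O(md)$ rows

1. $S\leftarrow\emptyset$
2. **repeat** $4097m$ **times**
3. &emsp;Find $B\subseteq[n]\setminus S$ with $|B|\le3d$ and $a_ia_i^\top\preceq\sum_{j\in B}a_ja_j^\top$ for all $i\notin S$
4. &emsp;$S\leftarrow S\cup B$
5. **Return** $S$

---

**Algorithm 2** $\mathrm{Search}$

**Input:** A flat instance
**Output:** An optimal set of $t$ removable rows

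1. $s\leftarrow2nU$
2. $\mathcal C\leftarrow$ the cubes of the $s$-grid that meet $\{y:\|y\|\le s\}$, each with the list $\Lambda_C=R$
3. **loop**
4. &emsp;For each $C\in\mathcal C$ with center $y_C$, compute $J(y_C)$, $\theta(y_C)$ and $\Phi(y_C)$ using $\Lambda_C$
5. &emsp;$\beta\leftarrow\min_C\Phi(y_C)$
6. &emsp;**if** $s^2<\eta$ **then return** $J(y_C)$ for a cube attaining $\beta$
7. &emsp;Discard every cube with $\Phi(y_C)>\beta+s^2$
8. &emsp;In each surviving cube, delete from $\Lambda_C$ every $j$ with $r_j(y_C)^2<\theta(y_C)-16s^2$
9. &emsp;Replace each surviving cube by its $2^d$ subcubes, which inherit its list, and set $s\leftarrow s/2$

---

**Algorithm 3** $\mathrm{ExactRegression}(A,b,m)$

**Input:** $A$, $b$ and $m$
**Output:** An optimal solution

1. $S\leftarrow\mathrm{Peel}(A,m)$ and $R\leftarrow[n]\setminus S$
2. $\mathcal P\leftarrow$ the family of subsets of $S$ given by Lemma 4.4
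3. **for** $P\in\mathcal P$ such that $t:=m-|P|$ satisfies $0\le t\le|R|$ **do**
4. &emsp;Consider the instance without the rows in $P$
5. &emsp;**if** $t=0$ or all its $a_i$ are zero **then** $J_P\leftarrow$ the $t$ rows of $R$ with the largest $|b_i|$
6. &emsp;**else** make it flat by Lemma 4.3 and let $J_P$ be the output of $\mathrm{Search}$
7. **Return** the best of the sets $P\cup J_P$, together with its least-squares fit

---

### 4.1. Analysis of Algorithm 3

The first two lemmas reduce the problem to flat instances. Their proofs are in Appendix A.

**Lemma 4.3.** *Algorithm 1 runs in time $mn(dL)^{O(1)}$. Let $P\subseteq S$ with $|P|\le m$, and suppose that some $a_i$ with $i\notin P$ is nonzero. After deleting $P$, one can drop redundant columns and make an invertible rational change of variables, of bit length $(dL)^{O(1)}$, so that both conditions of Definition 4.2 hold with $R=[n]\setminus S$.*

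**Lemma 4.4.** *In time $O(m)^{d+O(1)}L^{O(1)}$ one can list a family $\mathcal P$ of $O(m)^{d+2}$ subsets of $S$ that contains $J^*\cap S$ for some optimal solution $(x^*,J^*)$.*

Now fix a flat instance. Dropping columns only lowers the dimension, so we continue to call it $d$. Write

$$H_J=\sum_{i\notin J}a_ia_i^\top,\qquad g_i(y)=r_i(y)a_i,\qquad G_J(y)=\sum_{i\notin J}g_i(y)=\tfrac12\nabla Q_J(y).$$

Since $m\gamma\le\frac14$, we have $\frac14I\preceq H_J\preceq I$ for every admissible $J$. Call a point $y$ *$s$-good* if $\Phi(y)\le\Phi^*+s^2$.

**Lemma 4.5.** *Let $y$ be $s$-good and $J=J(y)$. Then $\|G_J(y)\|\le s$. Moreover, for all $i\in J$ and $j\in R\setminus J$,*

$$\|g_i(y)-g_j(y)\|\le2s+\sqrt{r_i(y)^2-r_j(y)^2}.$$

*Proof.* For any admissible $J'$, the bound $H_{J'}\preceq I$ gives

$$\Phi^*\le Q_{J'}\big(y-G_{J'}(y)\big)\le Q_{J'}(y)-\|G_{J'}(y)\|^2 .$$

Taking $J'=J$ proves the first claim. Taking $J'=(J\setminus\{i\})\cup\{j\}$ gives

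$$\|G_J(y)+g_i(y)-g_j(y)\|^2\le s^2+r_i(y)^2-r_j(y)^2 .$$

The second claim follows by the triangle inequality. $\square$

For $c\in R$ and $s>0$, define

$$Y_c(s)=\{y:\ y\text{ is }s\text{-good and }\theta(y)-s^2\le r_c(y)^2\le\theta(y)\}.$$

**Lemma 4.6** (Packing lemma)**.** *The set $Y_c(s)$ is a union of $O(m)^d$ sets of diameter at most $832ms$.*

*Proof.* Negating a row $(a_i,b_i)$ changes neither $r_i^2$ nor $g_i$. At the cost of a factor $2$ in the count, it suffices to treat $Y=\{y\in Y_c(s):r_c(y)\ge0\}$.

*Step 1: comparison with row $c$.* Let $y\in Y$. Choose $c_0\in J(y)$ with $r_{c_0}(y)^2=\theta(y)$, taking $c_0=c$ if $c\in J(y)$. Lemma 4.5 gives $\|g_c(y)-g_{c_0}(y)\|\le3s$. Applying it again to $c_0$ and any $j\in R\setminus J(y)$, we obtain

$$\|g_j(y)-g_c(y)\|\le5s+\sqrt{\theta(y)-r_j(y)^2}\le6s+\sqrt{|r_c(y)^2-r_j(y)^2|}.\tag{1}$$

*Step 2: the distance between two points.* Let $y,y'\in Y$, and put $J=J(y)$, $J'=J(y')$ and $\Delta=\|y-y'\|$. For each row in the symmetric difference $J\triangle J'$, measure its gradient at the point where it is an inlier:

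$$e_i=\begin{cases}\|g_i(y')-g_c(y')\|,& i\in J\setminus J',\\ \|g_i(y)-g_c(y)\|,& i\in J'\setminus J.\end{cases}$$

We have

$$H_J(y-y')=G_J(y)-G_{J'}(y')+\sum_{i\in J\setminus J'}g_i(y')-\sum_{i\in J'\setminus J}g_i(y').$$

The two sums have equally many terms, so we may subtract $g_c(y')$ from every term. Each map $g_i$ with $i\in R$ is $\gamma$-Lipschitz. Evaluating the second sum at $y$ instead of $y'$ therefore changes it by at most $2m\gamma\Delta$. By Lemma 4.5, $\Delta/4\le2s+2m\gamma\Delta+\sum_ie_i$, and hence

$$\Delta\le16s+8\sum_{i\in J\triangle J'}e_i.\tag{2}$$

*Step 3: the residual of $c$ is nearly constant.* Let $\bar\tau=\sup_Yr_c$. This is finite because the sublevel sets of $\Phi$ are bounded. At a point of $Y$, every removable inlier has $|r_i|\le\bar\tau+s$. Thus $e_i\le\sqrt\gamma(2\bar\tau+s)$, and (2) gives

$$\Delta\le16s+16m\sqrt\gamma\,(2\bar\tau+s).$$

If $\bar\tau\le2s$, then $Y$ has diameter at most $18ms$ and we are done. Otherwise,

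$$|r_c(y)-r_c(y')|\le\sqrt\gamma\,\Delta\le\frac s4+\frac{2\bar\tau+s}{256}\le\frac{\bar\tau}2 .$$

With $\rho=\bar\tau/2$, it follows that $s<\rho\le r_c(y)\le2\rho$ for all $y\in Y$.

*Step 4: signatures.* A *signed row* is a pair $(i,\omega)$ with $i\in R$ and $\omega\in\{-1,1\}$. It defines the affine function $h=\omega r_i-r_c$, whose gradient is $v=\omega a_i-a_c$. Call the signed row *long* if $\rho\|v\|\ge12s$, and *short* otherwise. Call it *active at $y$* if $i\in J(y)$ and $\omega r_i(y)>0$.

For $y\in Y$, each $i\in J(y)$ has $|r_i(y)|\ge r_c(y)>0$. So it gives exactly one active signed row, and that row satisfies $h(y)\ge0$. Define

$$\sigma(y)=\sum_{\text{long signed rows active at }y}\frac{v}{\|v\|}.$$

Then $\|\sigma(y)\|\le m$. We claim that for all $y,y'\in Y$,

$$\sum_{i\in J\triangle J'}e_i\le36\,\langle\sigma(y)-\sigma(y'),\,y-y'\rangle+2m(25s+2\gamma\Delta).\tag{3}$$

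Signed rows active at both points cancel in $\sigma(y)-\sigma(y')$. Consider a signed row active at $y$ but not at $y'$. For notational convenience take $\omega=1$; the case $\omega=-1$ is the same with $(a_i,b_i)$ negated.

If $i\in J'$, then $r_i(y')<0$. Hence $h(y')<0\le h(y)$ and $\langle v,y-y'\rangle>0$. Such a row contributes a nonnegative amount to the right side of (3) and nothing to the left.

Suppose now that $i\notin J'$, and put $u=|h(y')|$. Then

$$|r_i(y')|\le\sqrt{r_c(y')^2+s^2}\le r_c(y')+s^2/\rho\le3\rho .$$

In particular, $h(y')\le s^2/\rho$, $u\le5\rho$, and $|r_c(y')^2-r_i(y')^2|\le5\rho u$. By (1),

$$e_i\le6s+\sqrt{5\rho u}.\tag{4}$$

We also have the identity

$$g_i(y')-g_c(y')=r_c(y')\,v+h(y')\,a_i.\tag{5}$$

If the signed row is short, we use $h(y')\ge h(y)-\|v\|\Delta\ge-2\sqrt\gamma\Delta$ and $h(y')\le s$. These give $u\le s+2\sqrt\gamma\Delta$. By (5),

$$e_i\le2\rho\|v\|+\sqrt\gamma\,u\le25s+2\gamma\Delta .$$

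If the signed row is long, then (4), (5) and $u\le\sqrt{5\rho u}$ give

$$\rho\|v\|\le e_i+\sqrt\gamma\,u\le6s+3\sqrt{\rho u}.$$

Since $6s\le\rho\|v\|/2$, we obtain $12s\le\rho\|v\|\le6\sqrt{\rho u}$. Thus $u\ge4s^2/\rho$, which forces $h(y')=-u$. Consequently,

$$\Big\langle\frac v{\|v\|},\,y-y'\Big\rangle=\frac{h(y)-h(y')}{\|v\|}\ge\frac u{\|v\|}\ge\frac{\sqrt{\rho u}}6 .$$

Also $6s\le3\sqrt{\rho u}$, so (4) gives

$$e_i\le6\sqrt{\rho u}\le36\Big\langle\frac v{\|v\|},\,y-y'\Big\rangle .$$

The same estimates hold with $y$ and $y'$ exchanged. Summing them, and using $|J\triangle J'|\le2m$, proves (3).

*Step 5: packing.* Combining (2) and (3),

$$\Delta\le416ms+\Big(288\,\|\sigma(y)-\sigma(y')\|+\frac1{128}\Big)\Delta .$$

If $\|\sigma(y)-\sigma(y')\|\le1/600$, then $\Delta\le832ms$. Partition the ball of radius $m$ into $O(m)^d$ sets of diameter at most $1/600$. Their preimages under $\sigma$ cover $Y$. $\square$

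**Lemma 4.7.** *On every flat instance produced by Algorithm 3, Algorithm 2 returns a set $J$ with $\min_yQ_J(y)=\Phi^*$. It runs in time $O(m)^{2d+1}nL^{O(1)}$.*

*Proof.* Fix $y^*$ and $J^*$ with $Q_{J^*}(y^*)=\Phi^*$. Since $y^*$ minimizes the quadratic $Q_{J^*}$,

$$\tfrac14\|y-y^*\|^2\le Q_{J^*}(y)-\Phi^*\le\|y-y^*\|^2\quad\text{for all }y.\tag{6}$$

We show that two invariants hold at the start of every iteration.

(i) Some cube of $\mathcal C$ contains $y^*$.

(ii) For every $C\in\mathcal C$ and $z\in C$, the list $\Lambda_C$ contains every $j\in R$ with $r_j(z)^2\ge\theta(z)$.

Initially (ii) is trivial. Since $Q_{J^*}(0)\le nU^2$, inequality (6) gives $\|y^*\|\le2nU$, which proves (i).

Assume the invariants at scale $s$. By (ii), Line 4 computes $J(y_C)$ and $\theta(y_C)$ correctly. It obtains $\Phi(y_C)$ by subtracting $t$ squared residuals from the untrimmed loss, which is a precomputed quadratic.

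The cube containing $y^*$ has $\Phi(y_C)\le\Phi^*+s^2$ by (6). Hence $\Phi^*\le\beta\le\Phi^*+s^2$, and this cube survives Line 7. This maintains (i). It also shows that every surviving center is $\sqrt2s$-good.

To maintain (ii), let $j$ be deleted in Line 8, and write $y=y_C$. For each $i\in J(y)$, the gap $D=r_i(y)^2-r_j(y)^2$ exceeds $16s^2$. For $z\in C$, Lemma 4.5 gives

$$r_i(z)^2-r_j(z)^2\ge D-2s\|g_i(y)-g_j(y)\|-\gamma s^2\ge D-2s\sqrt D-7s^2>0 .$$

So $t$ removable rows have strictly larger loss than $j$ throughout $C$, and (ii) is preserved.

At termination, the returned set has least-squares loss at most $\beta<\Phi^*+\eta$. Dropping redundant columns and changing variables preserves the least-squares loss of every subset of rows. By the separation of values, the returned set is optimal.

For the running time, fix an iteration and let $N_C$ be the number of rows $c\in R$ with $y_C\in Y_c(4s)$. Every surviving cube has $N_C\ge1$, because a row attaining $\theta(y_C)$ qualifies. After Line 8, its list consists of fewer than $t$ rows with loss above $\theta(y_C)$ and at most $N_C$ others. Hence $|\Lambda_C|\le mN_C$.

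By Lemma 4.6 and the grid packing bound, each set $Y_c(4s)$ contains at most $O(m)^d\cdot O(m)^d$ centers. Therefore

$$\sum_{C\text{ surviving}}|\Lambda_C|\le m\sum_{C\text{ surviving}}N_C\le n\cdot O(m)^{2d+1}.$$

The next iteration scans each of these lists $2^d$ times, at a cost of $(dL)^{O(1)}$ per entry. The first iteration scans $2^{O(d)}n$ entries. There are $O(dL)$ iterations, and all numbers have $(dL)^{O(1)}$ bits. Polynomial factors in $d$ are absorbed by $O(m)^{2d+1}$. $\square$

*Proof of Theorem 4.1.* By Lemma 4.4, Algorithm 3 tries $P=J^*\cap S$ for some optimal solution. For this $P$, the set $J^*\setminus S$ is a feasible choice of $t$ rows from $R$. The set $J_P$ is an optimal such choice: this is immediate in Line 5 and follows from Lemmas 4.3 and 4.7 in Line 6. Hence $P\cup J_P$ has loss $\mathrm{OPT}$. Every other candidate also removes $m$ rows, so the best candidate is optimal.

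There are $O(m)^{d+2}$ candidates, each taking time $O(m)^{2d+1}nL^{O(1)}$. Adding the costs in Lemmas 4.3 and 4.4 gives the stated bound. $\square$

## 5. Applications

**Approximate Regression in Low Dimension** The coreset of In et al. (2025) has $\tilde O(md/\varepsilon+d/\varepsilon^2)$ rescaled rows and preserves $F^{(m)}$ everywhere within $1\pm\varepsilon$. It is computed in $\tilde O(nd)+\mathrm{poly}(md/\varepsilon)$ arithmetic operations. Round its scale factors to rationals within $1\pm\varepsilon$ and run Algorithm 3. This gives a $(1+O(\varepsilon))$-approximation in additional time $O(m)^{3d+O(1)}\varepsilon^{-2}$, up to factors polynomial in $\log(1/\varepsilon)$ and the bit length. The exponent of $1/\varepsilon$ depends on neither $m$ nor $d$.

**Approximate Regression in High Dimension** When $d$ is much larger than $m$, a bound exponential only in $m$ is preferable. A separate argument, given in Appendix B, improves the bound $d^{O(m)}e^{O(m/\varepsilon)}$ in this regime too.

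**Theorem 5.1.** *For $\varepsilon\in(0,1)$, there is an algorithm that solves $O(d/m+1/\varepsilon)^m$ ordinary least-squares problems and, with probability at least $0.9$, returns $\tilde x$ with $F^{(m)}(\tilde x)\le(1+\varepsilon)\mathrm{OPT}$.*

For constant $\varepsilon$, this is polynomial time whenever $m,d=O(\log n)$.

**Robust PCA** Rank-one robust PCA asks for a line through the origin and $m$ rows to discard, minimizing the total squared distance of the other rows to the line. Theorem 4.1 has no analogue for this problem. The proof is in Appendix C.

**Theorem 5.2.** *Under ETH, no algorithm finds an optimal set of outliers for rank-one robust PCA in time $f(m,d)(nL)^{o(d)}$, for any function $f$, even when $m=d$.*

## References

Agulló, J. New algorithms for computing the least trimmed squares regression estimator. *Computational Statistics & Data Analysis*, 2001.

Bhaskara, A., Mahabadi, S., and Vakilian, A. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

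Dereziński, M. and Warmuth, M. K. Reverse iterative volume sampling for linear regression. *JMLR*, 2018.

Eppstein, D. and Erickson, J. Iterated nearest neighbors and finding minimal polytopes. *Discrete & Computational Geometry*, 1994.

Erickson, J. New lower bounds for convex hull problems in odd dimensions. *SIAM Journal on Computing*, 1999.

Fischler, M. A. and Bolles, R. C. Random sample consensus. *Communications of the ACM*, 1981.

Hawkins, D. M. The feasible solution algorithm for least trimmed squares regression. *Computational Statistics & Data Analysis*, 1994.

Hazan, E. and Karnin, Z. Volumetric spanners: an efficient exploration basis for learning. *JMLR*, 2016.

Hössjer, O. Exact computation of the least trimmed squares estimate in simple linear regression. *Computational Statistics & Data Analysis*, 1995.

In, C. W., Li, Y., Woodruff, D. P., and Wu, X. Robust sparsification via sensitivity. *ICML*, 2025.

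Koutis, I. Simple parallel and distributed algorithms for spectral graph sparsification. *SPAA*, 2014.

Matoušek, J. On geometric optimization with few violated constraints. *Discrete & Computational Geometry*, 1995.

Meng, X., Gómez, A., and Mazumder, R. Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584, 2026.

Mount, D. M., Netanyahu, N. S., Piatko, C. D., Silverman, R., and Wu, A. Y. On the least trimmed squares estimator. *Algorithmica*, 2014.

Munos, R. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS*, 2011.

Pătraşcu, M. and Williams, R. On the possibility of faster SAT algorithms. *SODA*, 2010.

Rousseeuw, P. J. Least median of squares regression. *Journal of the American Statistical Association*, 1984.

Simonov, K., Fomin, F. V., Golovach, P. A., and Panolan, F. Refined complexity of PCA with outliers. *ICML*, 2019.

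## A. Proofs of Lemmas 4.3 and 4.4

*Proof of Lemma 4.3.* We first implement Line 3 of Algorithm 1 by local search. If at most $3d$ rows remain, take them all. If all remaining rows are zero, take $B=\emptyset$. Otherwise, restrict the remaining rows to a maximal independent set of columns. This preserves their column space, and so does not affect the required inequalities.

Start with any set $B$ of $3d$ rows that contains a basis, and let $M=\sum_{j\in B}a_ja_j^\top$. While some remaining row has $a_i^\top M^{-1}a_i>1$, add it to $B$. This more than doubles $\det M$. One of the $3d+1$ rows now has sensitivity less than $1/3$ within $B$. Removing it multiplies $\det M$ by more than $2/3$.

Each exchange thus multiplies the determinant by more than $4/3$. The determinant stays between $1$ and $(3dU^2)^d$, so there are $O(dL)$ exchanges. Each costs $n(dL)^{O(1)}$. At termination, $a_ia_i^\top\preceq M$ for all remaining rows.

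Now delete $P$, and let $H=\sum_{i\notin P}a_ia_i^\top$. The sets $B$ are disjoint, so at least $4096m$ of them avoid $P$. Summing their inequalities gives $a_ia_i^\top\preceq\gamma H$ for every $i\in R$.

Drop redundant columns so that $H$ is positive definite. A rational $LDL^\top$ factorization makes $H$ diagonal by a change of variables. Rescaling the variables by rational approximations of square roots then gives $\frac12I\preceq H\preceq I$. These operations have bit length $(dL)^{O(1)}$ and preserve $a_ia_i^\top\preceq\gamma H$. Hence $\|a_i\|^2\le\gamma$ for $i\in R$. $\square$

*Proof of Lemma 4.4.* Consider the $N=2|S|=O(md)$ affine functions $\pm r_i(x)-\tau$, for $i\in S$, of $(x,\tau)\in\mathbb R^{d+1}$. By the standard bound on the faces of a hyperplane arrangement, they realize at most

$$\sum_{j\le d+1}2^j\binom Nj=O(m)^{d+1}$$

sign vectors in $\{-,0,+\}^N$. We list these by adding one function at a time and testing each extension by linear programming.

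A sign vector determines which rows of $S$ have $|r_i(x)|>\tau$ and which have $|r_i(x)|=\tau$. For each sign vector and each $0\le k\le m$, put into $\mathcal P$ the set of all rows of the first kind together with the first $k$ rows of the second kind.

Let $x^*$ be optimal. Let $J^*$ consist of its $m$ largest absolute residuals, with ties broken by index, and let $\tau$ be the smallest of them. The sign vector of $(x^*,\tau)$ produces $J^*\cap S$ for some $k$. $\square$

## B. Proof of Theorem 5.1

Let $\delta=\min(\varepsilon/2,\,m/(2d))$ and $p=1/(1+\delta)$. One trial keeps each row independently with probability $p$ and solves least squares on the sample. The algorithm makes $\lceil5(2e/\delta)^m\rceil$ trials and returns the fit with the smallest $F^{(m)}$. This is a form of random sample consensus (Fischler & Bolles, 1981). The analysis adapts volume sampling (Dereziński & Warmuth, 2018) by using the square of the Gram determinant.

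Let $V$ be an optimal set of $n-m$ inliers. With probability $(1-p)^m$, the sample $T$ is contained in $V$. Condition on this event. We work in the span of $\{a_i:i\in V\}$, since other components of a fit do not affect its residuals on $V$.

Let $M_T=\sum_{i\in T}a_ia_i^\top$ and $D(T)=\det M_T/\det M_V\in[0,1]$. The Cauchy–Binet formula gives $\mathbb E\,D(T)\ge p^d$, so $\mathbb E\,D(T)^2\ge p^{2d}$.

Let $x_T$ be the least-squares fit on $T$. Suppose that $D(T)>0$ and $i\in V\setminus T$. Adding row $i$ multiplies $D$ by $1+a_i^\top M_T^{-1}a_i$ and divides the residual of row $i$ by the same number. Thus

$$D(T)\,r_i(x_T)=D(T\cup\{i\})\,r_i(x_{T\cup\{i\}}).$$

The probability of $T$ is $\delta$ times that of $T\cup\{i\}$. Therefore

$$\mathbb E\Big[D(T)^2\sum_{i\in V\setminus T}r_i(x_T)^2\Big]\le\delta\,\mathbb E\Big[D(T)^2\sum_{i\in T}r_i(x_T)^2\Big]\le\delta\,\mathrm{OPT}\cdot\mathbb E\,D(T)^2 .$$

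Let $\mathcal E$ be the event that $\sum_{i\in V\setminus T}r_i(x_T)^2\le2\delta\,\mathrm{OPT}$. Markov's inequality, applied to the distribution reweighted by $D(T)^2$, gives

$$\Pr[\mathcal E]\ge\mathbb E\big[D(T)^2\mathbf 1_{\mathcal E}\big]\ge\tfrac12\,\mathbb E\,D(T)^2\ge\tfrac12p^{2d}.$$

On $\mathcal E$ we have $F^{(m)}(x_T)\le(1+2\delta)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. Since $1-p\ge\delta/2$ and $p^{2d}\ge e^{-m}$, each trial succeeds with probability at least $\frac12(\delta/2e)^m$. All trials fail with probability at most $e^{-5/2}<0.1$. $\square$

## C. Lower Bounds

The $k$-SUM problem asks whether $k$ of $N$ given distinct integers $t_1,\dots,t_N$ sum to zero. By the reduction of Pătraşcu & Williams (2010), ETH rules out time $f(k)N^{o(k)}$ for this problem, even for integers of $O(k\log N)$ bits.

Following Erickson (1999), put

$$u_i=(1,t_i,\dots,t_i^{k-2},t_i^k)\in\mathbb Z^k.$$

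A set of $k$ of these vectors is dependent exactly when the corresponding $t_i$ are the roots of a degree-$k$ polynomial with no $t^{k-1}$ term. This happens exactly when they sum to zero.

The next theorem is the usual degeneracy reduction (cf. Mount et al., 2014), stated in our parameters.

**Theorem C.1.** *Under ETH, no algorithm decides whether $\mathrm{OPT}=0$ for robust regression in time $f(d)\,m^{o(d)}(nL)^{O(1)}$.*

*Proof.* Take $a_i=(1,t_i,\dots,t_i^{k-2})$ and $b_i=t_i^k$, with $d=k-1$ and $m=N-k$. Some $k$ rows can be fitted exactly if and only if the corresponding integers sum to zero. $\square$

*Proof of Theorem 5.2.* Let $d=m=k$, and put

$$W=\lceil\max_i\|u_i\|\rceil,\qquad \zeta=W^{-2k}k^{-k},\qquad K=3kW/\zeta .$$

Define $w_i=\lfloor K/\|u_i\|\rfloor u_i$, so that $K-W\le\|w_i\|\le K$. The instance has one *main* row $2w_i$ for each $i$. It also has four copies of $\pi w_i$ for each $i$ and each signed permutation matrix $\pi\ne I$. There are at most $4\cdot2^kk!\,N$ rows, and their bit length is polynomial in $k$ and $\log N$.

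The Gram matrix is $4\sum_{i}\sum_\pi\pi w_iw_i^\top\pi^\top$, summed over all signed permutations, so it is a multiple of the identity. Every line therefore has the same untrimmed loss. An optimal solution maximizes the *gain*, which is the total squared distance of the $k$ discarded rows to the line.

If $k$ main rows are dependent, a line orthogonal to them has gain at least

$$4k(K-W)^2\ge4kK^2-8kKW .$$

Every other set of $k$ rows has smaller gain on every line. If it includes a row that is not a main row, its gain is at most $4kK^2-3K^2$. Suppose instead that it consists of $k$ independent main rows. The matrix of their unit vectors has squared determinant at least $W^{-2k}$, and its squared singular values are at most $k$. Its smallest squared singular value is thus at least $\zeta$, and the gain is at most $4K^2(k-\zeta)$. In both cases the gain is at most

$$4kK^2-3K^2\zeta=4kK^2-9kKW .$$

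So if some $k$ of the integers sum to zero, every optimal set of outliers identifies such a $k$-tuple. An algorithm with running time $f(m,d)(nL)^{o(d)}$ would solve $k$-SUM in time $f'(k)N^{o(k)}$, contradicting ETH. $\square$
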